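# Efficiency of two-sided coordinate methods on composite quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minimization of a quadratic form with a known positive definite matrix $Q$ plus a separable convex function, given by its proximal operators. The standard bounds for coordinate methods replace the largest eigenvalue of $Q$ by the diagonal entries, but they keep the smallest eigenvalue. We show that both extreme eigenvalues can be replaced by the single quantity $\chi=\sum_{i=1}^n [Q_{ii}(Q^{-1})_{ii}]^{1/2}$. A random method without momentum, which uses the columns of $Q$ and $Q^{-1}$, reduces the expected squared error to a fraction $\epsilon$ in $\frac12(\chi+n)\ln\frac1\epsilon$ steps. For *every* $Q$, any randomized method needs $\frac14(\chi-n)\ln\frac1{64\epsilon}$ proximal calls in the worst case, provided that the variables are blocks of sufficiently high dimension. Finally, for circulant $Q=A^TA$ we solve the problem in $\|A\|_F\|A^{-1}\|_F$ arithmetic operations and scalar proximal calls, up to logarithmic factors and with all preprocessing included.

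**Keywords:** Convex optimization, coordinate relaxation, lower complexity bounds, condition number, fast Fourier transform.

## 1 Introduction

**Motivation.** Nesterov [17] explained the efficiency of random coordinate descent by a simple effect: in its complexity bounds, the diagonal of the Hessian takes the place of the largest eigenvalue. His model example (problem (1.6) in [17]) is a least-squares term plus a separable function. We study its strongly convex version

$$
\min_{x}\Big\{F(x)=\tfrac12\langle Qx,x\rangle+\sum_{i=1}^n\psi_i(x^{(i)})\Big\}. \tag{1.1}
$$

The matrix $Q\succ0$ is known. The functions $\psi_i$ are proper, closed and convex, and they are available through the operators

$$
\operatorname{prox}_{h\psi_i}(v)=\arg\min_u\big[h\psi_i(u)+\tfrac12\|u-v\|^2\big],\qquad h>0 .
$$

Linear terms are included in $\psi_i$, and any known strong convexity of the separable part can be moved into $Q$. Thus, (1.1) covers bound-constrained and $\ell_1$-regularized quadratic problems, as well as linear systems with an arbitrary nonnegative diagonal added to $Q$. Denote the solution by $x^*$, and put $\|x\|_Q^2=\langle Qx,x\rangle$. Starting from $x_0$, we want to find a random point $x$ with

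$$
\mathbb E\|x-x^*\|_Q^2\le\epsilon\,\|x_0-x^*\|_Q^2 . \tag{1.2}
$$

Assume for the moment that all $x^{(i)}$ are scalars. The existing theory is incomplete in two respects.

1. *The other end of the spectrum.* The accelerated coordinate method (ACDM) of [17] was improved in [13, 1, 18] and extended to nonsmooth $\psi_i$ in [14, 11]. Up to logarithmic factors, the best of the resulting bounds on the number of steps is

$$
\sum_{i=1}^n\sqrt{Q_{ii}/\sigma_i},\qquad\text{where } Q\succeq\operatorname{diag}(\sigma_1,\dots,\sigma_n). \tag{1.3}
$$

A single small eigenvalue can make this bound large. One can pass to the dual problem, whose matrix is $Q^{-1}$, but then a single large eigenvalue of $Q$ has the same effect. The known lower bounds for coordinate methods [12, 7] use specially constructed objectives. They do not describe the difficulty of (1.1) for a given $Q$.

2. *Fast transforms.* As stressed in [17], coordinate methods are attractive when a partial derivative is much cheaper than the gradient. This fails for convolutions. If $Q$ is a dense circulant matrix, a direct coordinate step costs $O(n)$ operations, while the whole gradient costs $O(n\ln n)$.

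We address both points by means of the quantity

$$
\chi=\sum_{i=1}^n\sqrt{Q_{ii}\,(Q^{-1})_{ii}}\;\ge\; n. \tag{1.4}
$$

It never exceeds (1.3) or its dual analogue. We prove the following results.

- A random method that uses the columns of $Q$ and $Q^{-1}$ ensures (1.2) after $\lceil\frac12(\chi+n)\ln\frac1\epsilon\rceil$ steps, with one proximal call per step (Theorem 1).
- Fix *any* $Q$, and let the variables be blocks of sufficiently high dimension. Then every randomized method needs at least $\frac14(\chi-n)\ln\frac1{64\epsilon}$ proximal calls in the worst case (Theorem 2). So, in this model, $\chi$ determines the complexity for each individual matrix with $\chi\ge2n$.
- For circulant $Q$, another method ensures (1.2) in $O(\chi\ln^3n\,\ln\ln n\,\ln\frac1\epsilon)$ arithmetic operations and proximal calls (Theorem 4). Its only data on $Q$ is the first column.

In the last case, $\chi=(\operatorname{tr}Q\cdot\operatorname{tr}Q^{-1})^{1/2}$. Hence, the role of the condition number is played by the ratio of the arithmetic mean of the eigenvalues to their harmonic mean. If $Q=A^TA$ with square $A$, then $\chi/n=\frac1n\|A\|_F\|A^{-1}\|_F$ is the $N$-condition number of Turing [20].

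The gain can be large. Let $n=4h+1$, and let $Q$ be a symmetric circulant matrix with eigenvalue $1$ at frequency zero. To the $2h$ pairs of opposite frequencies, assign in any order the eigenvalues

$$
h/j,\qquad j/h,\qquad j=1,\dots,h. \tag{1.5}
$$

Then $\chi=\Theta(n\ln n)$, and we solve (1.1) in nearly linear time. The bound for the fast gradient method is of order $n^2$ operations. Both the primal and the dual bound for ACDM are at least of order $n^{3/2}$, even if each step is counted as one operation.

Several tools below are borrowed. Lemma 2 is the coordinate form of an inequality used in projection-contraction methods [10, 19]. The lower bound uses the tridiagonal function from [15], its splitting between two parties [2], and random rotations with flat regions [21]. Random dilation of the spectrum is standard in sparse Fourier algorithms [9], and online convolution goes back to [3, 6]. Goldstein [5] showed how to execute a sweep of ordinary cyclic coordinate descent for Fourier problems in $O(n\ln n)$ operations. Our sweep is a different one, designed to give the bound (1.4).

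**Contents.** Section 2 presents the method for general matrices, and Section 3 proves the lower bound. In Section 4 we construct a cyclic method with a random stride for circulant matrices. Section 5 deals with the arithmetic cost and compares the estimates.

**Notation.** From now on, $x=(x^{(1)},\dots,x^{(n)})$ consists of blocks of arbitrary dimensions, and $U_i$ is the matrix with $U_i^Tx=x^{(i)}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Define

$$
L_i=\|U_i^TQU_i\|,\quad L_i^*=\|U_i^TQ^{-1}U_i\|,\quad \chi_i=\sqrt{L_iL_i^*},\quad z_i=\sqrt{L_i/L_i^*},\quad \chi=\sum_{i=1}^n\chi_i .
$$

Thus, $L_i$ and $L_i^*$ are the coordinate Lipschitz constants for the gradients of the quadratic form and of its conjugate. Since $\|v\|^2\le\|v\|_Q\|v\|_{Q^{-1}}$, we have $\chi_i\ge1$.

The iterates of our methods need not belong to $\operatorname{dom}F$. One proximal gradient step converts (1.2) into a bound on the objective.

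**Lemma 1.** *Let $Z$ be the block-diagonal matrix with blocks $z_iI$, and let*

$$
\hat x=\arg\min_y\Big[\langle Qx,y\rangle+\tfrac\chi2\|y-x\|_Z^2+\sum_i\psi_i(y^{(i)})\Big].
$$

*Then $F(\hat x)-F(x^*)\le\frac12\chi^2\|x-x^*\|_Q^2$.*

**Proof:**
As in Lemma 1 of [17], we have $\|v\|_Q\le\sum_i\sqrt{\chi_iz_i}\,\|v^{(i)}\|\le\sqrt\chi\,\|v\|_Z$. Hence, $Q\preceq\chi Z$. The same argument gives $Q^{-1}\preceq\chi Z^{-1}$, that is, $Z\preceq\chi Q$. By the first inequality, the function minimized by $\hat x$ is an upper bound for $F(y)+\frac12\|x\|_Q^2$. Comparing its values at $\hat x$ and $x^*$, we get

$$
F(\hat x)\le F(x^*)+\tfrac\chi2\|x-x^*\|_Z^2\le F(x^*)+\tfrac12\chi^2\|x-x^*\|_Q^2 .\qquad\square
$$

## 2 Two-sided coordinate relaxation

For $z>0$, define the residual of the $i$th block:

$$
r_i(x,z)=x^{(i)}-\operatorname{prox}_{\psi_i/z}\big(x^{(i)}-\tfrac1z(Qx)^{(i)}\big). \tag{2.1}
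$$

Both of our methods use the functions $\psi_i$ only through the next inequality.

**Lemma 2.** *Let $e=x-x^*$ and $r=r_i(x,z)$. Then*

$$
\langle r,\;ze^{(i)}+(Qe)^{(i)}\rangle\;\ge\; z\|r\|^2+\langle e^{(i)},(Qe)^{(i)}\rangle. \tag{2.2}
$$

**Proof:**
By (2.1), $zr-(Qx)^{(i)}\in\partial\psi_i(x^{(i)}-r)$. By optimality, $-(Qx^*)^{(i)}\in\partial\psi_i(x^{*(i)})$. Monotonicity of $\partial\psi_i$ gives $\langle e^{(i)}-r,\;zr-(Qe)^{(i)}\rangle\ge0$, which is (2.2). □

The last term in (2.2) can have either sign, but these terms sum to $\|e\|_Q^2$. The left-hand side is the inner product, in the metric $Q$, of $e$ and the known vector $(I+zQ^{-1})U_ir$. This suggests the Two-sided Coordinate Method.

> **Method $TCM(x_0)$**
>
> For $k\ge0$:
>
> 1) Draw $i=i_k$ with probability $\dfrac{1+\chi_i}{n+\chi}$, independently of the past.
>
> 2) Set $x_{k+1}=x_k-\dfrac1{1+\chi_i}\,(I+z_iQ^{-1})\,U_i\,r_i(x_k,z_i)$.

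Each step is a sum of two moves. The first changes one block of the point $x$, and the second changes one block of the gradient $Qx$.

**Theorem 1.** *For any $Q\succ0$ and $k\ge0$, the points generated by $TCM(x_0)$ satisfy*

$$
\mathbb E\|x_k-x^*\|_Q^2\le\Big(1-\frac2{n+\chi}\Big)^k\|x_0-x^*\|_Q^2. \tag{2.3}
$$

**Proof:**
Denote $e=x_k-x^*$, $r=r_i(x_k,z_i)$ and $d=(I+z_iQ^{-1})U_ir$. Since $L_i=z_i^2L_i^*=z_i\chi_i$, we have

$$
\|d\|_Q^2\le(L_i+2z_i+z_i^2L_i^*)\|r\|^2=2z_i(1+\chi_i)\|r\|^2 .
$$

The value $\langle Qe,d\rangle$ is the left-hand side of (2.2). Therefore,

$$
\|x_{k+1}-x^*\|_Q^2=\|e\|_Q^2-\frac{2\langle Qe,d\rangle}{1+\chi_i}+\frac{\|d\|_Q^2}{(1+\chi_i)^2}
\overset{(2.2)}{\le}\|e\|_Q^2-\frac{2\langle e^{(i)},(Qe)^{(i)}\rangle}{1+\chi_i}.
$$

The expectation of the right-hand side in $i$ equals $(1-\frac2{n+\chi})\|e\|_Q^2$. □

Let us compare (2.3) with the known bounds for scalar blocks.

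- If $Q\succeq\operatorname{diag}(\sigma_i)$, then $L_i^*\le1/\sigma_i$, so $\chi$ does not exceed (1.3). Hence, TCM has at least the accelerated rate, although it has no momentum and needs no estimate of the convexity parameter.
- The value $\chi$ is the same for $Q$ and $Q^{-1}$. So, it does not exceed the bound for ACDM on the dual problem either. It is also invariant under diagonal scaling.
- If $Q=A^TA$, then $1/\chi_i$ is the sine of the angle between the $i$th column of $A$ and the span of the other columns. In statistics, $\chi_i^2$ is called the variance inflation factor.

The price is access to $Q^{-1}$. We return to it in Section 5.

## 3 Lower complexity bound

Fix a matrix $Q\succ0$ of size $n\times n$, and consider the problems

$$
\min_{x^{(1)},\dots,x^{(n)}\in R^m}\Big\{\tfrac12\sum_{i,j=1}^nQ_{ij}\langle x^{(i)},x^{(j)}\rangle+\sum_{i=1}^n\psi_i(x^{(i)})\Big\}. \tag{3.1}
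$$

We write $\|x\|_Q^2$ for the double sum. The value of $\chi$ for (3.1) is given by (1.4), whatever $m$ is.

A *method with $k$ calls* knows $Q$ and $m$, and it may use random choices and unlimited computation. At most $k$ times, it adaptively chooses $j$, $v\in R^m$ and $h>0$, and receives $\operatorname{prox}_{h\psi_j}(v)$. Then it outputs an arbitrary point $x$. We take $x_0=0$.

**Theorem 2.** *Let $Q\succ0$ have $\chi>n$, and let $k\ge0$. If $m$ is large enough (depending on $Q$ and $k$), then for every method with $k$ calls there is a problem (3.1) with $x^*\ne0$ such that*

$$
\mathbb E\|x-x^*\|_Q^2\ge\frac1{64}\exp\Big(-\frac{4k}{\chi-n}\Big)\|x^*\|_Q^2. \tag{3.2}
$$

**Proof:**
Denote $\rho=\exp(-\frac{4k}{\chi-n})$ and $\mathcal I=\{i:\chi_i>1\}$. For $i\in\mathcal I$, put

$$
\alpha_i=Q_{ii},\qquad\beta_i=\frac1{(Q^{-1})_{ii}},\qquad q_i=\frac{\chi_i-1}{\chi_i+1},\qquad\pi_i=\frac{\chi_i-1}{\chi-n}.
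$$

Then $\alpha_i=\chi_i^2\beta_i$ and $\sum_{i\in\mathcal I}\pi_i=1$. For $u\in R^m$, let $x[u]\in R^n$ have the entries $\langle x^{(j)},u\rangle$. We use two identities:

$$
\|x\|_Q^2=\sum_u\langle Qx[u],x[u]\rangle,\qquad\min_{v\in R^n}\{\langle Qv,v\rangle:\ v^{(i)}=t\}=\beta_it^2, \tag{3.3}
$$

where $u$ runs over any orthonormal basis of $R^m$.

*1. Construction.* Take an integer $T>k$ and a uniformly random orthonormal system

$$
u_{i,l}\in R^m,\qquad i\in\mathcal I,\quad l=1,\dots,2T .
$$

We call the vectors with a given $i$ the $i$th *chain*. For $1\le l<2T$, its $l$th *link* is the constraint

$$
|\langle v,\;u_{i,l}-u_{i,l+1}\rangle|\le\delta .
$$

Assign the odd links of chain $i$ to block $i$, and its even links to all other blocks. Let $C_j$ be the set of $v\in R^m$ that satisfy $\|v\|\le R$ and all links assigned to block $j$. Define $\psi_j(v)=-w_j\langle u_{j,1},v\rangle$ on $C_j$, and $\psi_j=+\infty$ outside $C_j$. For $j\notin\mathcal I$ the linear term is absent. We choose the parameters in the order $T$, $w_j$, $R$, $\delta$, $m$.

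*2. The solution.* First, let $\delta=0$ and $R=\infty$, and denote the solution of this problem by $\bar x$. By (3.3), the problem splits over the subspaces spanned by the chains. Consider chain $i$, and omit the index $i$ from its parameters. The odd links force block $i$ to have coordinates $(y_1,y_1,y_2,y_2,\dots,y_T,y_T)$ in this subspace.

Choose an orthonormal basis of the subspace containing the vectors $(u_{2l}-u_{2l+1})/\sqrt2$, $1\le l<T$. Along these vectors the other blocks must vanish, so a coordinate $t$ of block $i$ contributes $\alpha t^2$ to $\|x\|_Q^2$. Along the remaining basis vectors the other blocks are free, and the least contribution is $\beta t^2$. Hence, $y$ minimizes $\frac12\Phi(y)-wy_1$, where

$$
\Phi(y)=2\beta\sum_{l=1}^Ty_l^2+\frac{\alpha-\beta}2\sum_{l=1}^{T-1}(y_l-y_{l+1})^2 .
$$

Note that $q+q^{-1}=2+\frac{4\beta}{\alpha-\beta}$. Therefore, any positive multiple of the sequence $q^l+q^{2T+1-l}$ satisfies the optimality conditions for $l=2,\dots,T$. The condition for $l=1$ then determines $w$. We take the multiple for which $\beta\sum_ly_l^2=\pi$.

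This sequence satisfies $qy_l\le y_{l+1}\le y_l$. Hence,

$$
\Phi(y)\le\Big[2\beta+\frac{\alpha-\beta}2(1-q)^2\Big]\sum_ly_l^2=2(1+q)\pi\le4\pi .
$$

Summing over the chains, we get $2\le\|\bar x\|_Q^2\le4$.

For fixed $t$, the ratio $\sum_{l>t}y_l^2/\sum_ly_l^2$ tends to $q^{2t}$ as $T\to\infty$. Fix $T$ so large that this ratio is at least $\frac12q^{2t}$ for all chains and all $t\le k$. Since $\ln\frac1{q_i}\le\frac2{\chi_i-1}$, Jensen's inequality gives, for any nonnegative integers $t_i$ with $\sum_it_i\le k$,

$$
\sum_{i\in\mathcal I}\beta_i\sum_{l>t_i}y_{i,l}^2\ge\frac12\sum_{i\in\mathcal I}\pi_i\exp\Big(-\frac{4t_i}{\chi_i-1}\Big)\ge\frac\rho2. \tag{3.4}
$$

Now take $R=\max_j\|\bar x^{(j)}\|$ and $\delta>0$. Projection of all blocks onto the span of the chains preserves feasibility and does not increase the objective. So, the blocks of $x^*$ lie in this span, and their coordinates depend neither on $m$ nor on the random system. By compactness and uniqueness of the solution, $x^*\to\bar x$ as $\delta\to0$. Fix $\delta>0$ such that

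$$
\|x^*-\bar x\|_Q\le\tfrac15\sqrt{\rho/2}. \tag{3.5}
$$

In particular, $x^*\neq0$.

*3. A simulated oracle.* We run the method against an oracle that reveals the chains gradually. Let $p_i$ be the number of revealed vectors of chain $i$, starting from $p_i=1$. On a call $(j,v,h)$, the oracle does the following.

(a) For each chain $i$ whose link number $p_i$ is assigned to block $j$, it reveals $u_{i,p_i+1}$ and increases $p_i$ by one.

(b) It returns the projection of $v+hw_ju_{j,1}$ (of $v$, if $j\notin\mathcal I$) onto the set $C_j'\supseteq C_j$. This set is defined by the ball and by those links of block $j$ whose two vectors are both revealed.

The counter $p_i$ passes from an odd value to an even one only when block $i$ is called. Hence, after $t_i$ calls to block $i$,

$$
p_i\le2t_i+1<2T. \tag{3.6}
$$

In each chain, the links assigned to block $j$ have the same parity. Therefore, after (a), each of them involves either two revealed vectors or two hidden ones.

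The simulated run depends only on the random choices of the method and on the revealed vectors. By induction on the number of calls, given this information, the hidden vectors form a uniformly random orthonormal system in the orthogonal complement of the revealed ones.

Let $M\le2nT$ be the total number of vectors. Each answer $a$ has $\|a\|\le R$. So, $\mathbb E\langle a,u\rangle^2\le R^2/(m-M)$ for each vector $u$ hidden at that moment. By Chebyshev's inequality, with probability at least

$$
1-\frac{4kMR^2}{\delta^2(m-M)}
$$

all these inner products are at most $\delta/2$ in absolute value. For large $m$, this probability is at least $\frac34$. In this event, every answer belongs to $C_j$. Being the projection onto a larger set, it is then the projection onto $C_j$, which is $\operatorname{prox}_{h\psi_j}(v)$. Thus, with probability at least $\frac34$, the simulated run coincides with the true one.

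*4. The error.* Let $x$ be the output of the simulated run, and let $t_i$ be the number of calls to block $i$. By (3.6), the vectors $u_{i,2l}$ with $l>t_i$ are still hidden. Using (3.3) and (3.4), we obtain

$$
\|x-\bar x\|_Q^2\ge\sum_{i\in\mathcal I}\beta_i\sum_{l>t_i}\big(\langle x^{(i)},u_{i,2l}\rangle-y_{i,l}\big)^2
\ge\frac\rho2-2\sum_{i\in\mathcal I}\beta_i\sum_{l>t_i}y_{i,l}\langle x^{(i)},u_{i,2l}\rangle .
$$

The conditional distribution of the hidden vectors is invariant under a simultaneous change of sign. So, the last sum is nonpositive with probability at least $\frac12$.

Consequently, in the true run, $\|x-\bar x\|_Q^2\ge\rho/2$ with probability at least $\frac14$. In this event, (3.5) gives $\|x-x^*\|_Q^2\ge\frac8{25}\rho$. Also, $\|x^*\|_Q^2\le(2+\frac1{5\sqrt2})^2<5$. Hence, (3.2) holds on average over the random system, and therefore it holds for one of its realizations. □

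Let $k(Q,\epsilon)$ be the least number of calls that ensures (1.2) for all problems (3.1) and all $m$. Theorems 1 and 2 give

$$
\frac{\chi-n}4\,\ln\frac1{64\epsilon}\;\le\;k(Q,\epsilon)\;\le\;\Big\lceil\frac{\chi+n}2\,\ln\frac1\epsilon\Big\rceil. \tag{3.7}
$$

In particular, $k(Q,\epsilon)=\Theta(\chi\ln\frac1\epsilon)$, with absolute constants, whenever $\chi\ge2n$ and $\epsilon\le2^{-12}$.

For example, let $Q=\sigma I+\gamma(I-\frac1n\mathbf 1\mathbf 1^T)$ with $n\ge2$. This matrix penalizes disagreement between the blocks. Then $\chi=\Theta(n+\sqrt{n\gamma/\sigma})$, which is the familiar expression for finite sums [12, 21]. Inequality (3.7) gives the corresponding expression for any other quadratic coupling.

## 4 Circulant problems

In this section, $n\ge2$, the blocks are indexed by residues modulo $n$, and all of them have the same dimension $c$. Let $S$ be the cyclic shift, $SU_i=U_{i+1}$. We assume that $Q$ is *block circulant*, that is, $QS=SQ$. Define

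$$
\tau=(\operatorname{tr}Q\cdot\operatorname{tr}Q^{-1})^{1/2}.
$$

Then $n\le\chi\le\tau\le c\chi$. In particular, $\tau=\chi$ for $c=1$. After multiplying $F$ by a constant, we may assume that $\operatorname{tr}Q=\operatorname{tr}Q^{-1}=\tau$.

To use the fast Fourier transform (FFT), we visit the blocks along an arithmetic progression,

$$
i_k=ks \bmod n,\qquad\gcd(s,n)=1 .
$$

Then the indefinite term in (2.2) can no longer be averaged by taking an expectation. Instead, we store its deviation from the mean in a variable metric.

Let $\Theta_k$ be the block-diagonal matrix whose block at position $js$ is

$$
\Big(\frac{(j-k)\bmod n}n-\frac{n-1}{2n}\Big)I .
$$

Then

$$
\Theta_k=S^{ks}\Theta_0S^{-ks},\qquad\Theta_{k+1}-\Theta_k=U_{i_k}U_{i_k}^T-\tfrac1nI. \tag{4.1}
$$

We have to dominate the form $\langle\Theta_kx,Qx\rangle$ by a positive definite form that is not too large.

Denote by $\hat x(\omega)=n^{-1/2}\sum_jx^{(j)}e^{-2\pi\mathrm i\omega j/n}$ the Fourier transform. It turns $Q$ into multiplication by Hermitian $c\times c$ matrices $\hat Q(\omega)\succ0$. Put

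$$
a_\omega=\operatorname{tr}\hat Q(\omega)^{-1},\qquad b_\omega=\operatorname{tr}\hat Q(\omega),\qquad\xi_\omega(x)=\|\hat Q(\omega)^{1/2}\hat x(\omega)\| .
$$

Thus, $\sum_\omega a_\omega=\sum_\omega b_\omega=\tau$ and $\sum_\omega\xi_\omega^2(x)=\|x\|_Q^2$. Define the *load* of frequency $\omega$ by

$$
\ell_\omega=\sum_{\omega'}\gamma(\omega-\omega')\,\frac{a_{\omega'}+b_{\omega'}}2,\qquad
\gamma(0)=0,\quad\gamma(\nu)=\frac1{2n\,|\sin(\pi s\nu/n)|}\ \ (\nu\ne0). \tag{4.2}
$$

Finally, let $\Lambda=\frac n{\varphi(n)}(1+\ln n)$, where $\varphi$ is Euler's function. It is known that $n/\varphi(n)=O(\ln\ln n)$ ([8], Theorem 328).

**Lemma 3.** *For all $k$ and $x$ we have*

$$
|\langle\Theta_kx,Qx\rangle|\le\sum_\omega\ell_\omega\,\xi_\omega^2(x). \tag{4.3}
$$

*Moreover, $\ell_\omega\le\tau/4$. If $s$ is uniform among the residues coprime to $n$, then $\mathbb E\,\ell_\omega\le\frac{\Lambda\tau}{2n}$ for every $\omega$.*

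**Proof:**
The values $\xi_\omega(x)$ are invariant under shifts of $x$, so we may take $k=0$. Let $\theta(i)I$ be the $i$th block of $\Theta_0$, and let $\tilde\theta(\nu)=\frac1n\sum_i\theta(i)e^{-2\pi\mathrm i\nu i/n}$. Then $\tilde\theta(0)=0$. For $\nu\ne0$ and $\zeta=e^{-2\pi\mathrm i\nu s/n}$,

$$
\tilde\theta(\nu)=\frac1{n^2}\sum_{j=0}^{n-1}j\zeta^j=\frac1{n(\zeta-1)} .
$$

Thus, $|\tilde\theta(\nu)|=\gamma(\nu)$. Since $\|\hat x(\omega)\|\le\sqrt{a_\omega}\,\xi_\omega$ and $\|\hat Q(\omega)\hat x(\omega)\|\le\sqrt{b_\omega}\,\xi_\omega$, we get

$$
\begin{aligned}
|\langle\Theta_0x,Qx\rangle|&=\Big|\sum_{\omega,\omega'}\tilde\theta(\omega-\omega')\,\hat x(\omega)^*\hat Q(\omega')\hat x(\omega')\Big|
\le\sum_{\omega,\omega'}\gamma(\omega-\omega')\sqrt{a_\omega b_{\omega'}}\;\xi_\omega\xi_{\omega'}\\
&\le\frac12\sum_{\omega,\omega'}\gamma(\omega-\omega')\big(b_{\omega'}\xi_\omega^2+a_\omega\xi_{\omega'}^2\big).
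\end{aligned}
$$

The function $\gamma$ is even, so this is (4.3).

For $\nu\ne0$, the value $\gamma(\nu)$ is at most $\frac1{4d}$, where $d\ge1$ is the distance from $s\nu$ to $n\mathbb Z$. This gives $\ell_\omega\le\tau/4$. Next, let $g=\gcd(\nu,n)$ and $n'=n/g$. For random $s$, the residue $s\nu$ is uniform among the numbers $gu$, where $1\le u<n'$ and $u$ is coprime to $n'$. Hence,

$$
\mathbb E\,\gamma(\nu)\le\frac1{\varphi(n')}\sum_{u=1}^{n'-1}\frac1{4g\min\{u,n'-u\}}\le\frac{n'}{\varphi(n')}\cdot\frac{1+\ln n}{2n}\le\frac\Lambda{2n}.
$$

The last step uses the fact that $n'$ divides $n$. It remains to substitute this bound into (4.2). □

The essential point of Lemma 3 is that a frequency is charged only for the weights of the *other* frequencies. An extreme eigenvalue does not load its own frequency, and the random stride spreads its effect over the remaining ones.

Put $\mu=5\tau/n$. Let $P$ be the block-circulant matrix with $\hat P(\omega)=(\mu+2\ell_\omega)\hat Q(\omega)$. It is real and symmetric, since $\ell_{-\omega}=\ell_\omega$. Define the variable metric

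$$
H_k=P+\tfrac12(\Theta_kQ+Q\Theta_k)=S^{ks}H_0S^{-ks}.
$$

By Lemma 3 and the inequality $\mu+\tau/2\le n\mu$,

$$
\tfrac12P\preceq H_k\preceq\tfrac32P,\qquad\mu Q\preceq P\preceq n\mu Q,\qquad
\mu\|x\|_Q^2\le\|x\|_{H_k}^2\le\sum_\omega(\mu+3\ell_\omega)\,\xi_\omega^2(x). \tag{4.4}
$$

All matrices $H_k$ are shifts of one matrix. Therefore, all steps can use shifts of one *filter* $G$ of size $nc\times c$. This filter is an approximate solution of the system $H_1G=B$, where $B=\frac12(I+Q)U_0$. Starting from $G=0$, we repeat

$$
G:=G+P^{-1}(B-H_1G) \tag{4.5}
$$

exactly $J=\lceil\log_2(2\tau)\rceil$ times.

**Lemma 4.** *Let $D=B-H_1G$. For all $r\in R^c$,*

$$
\|Dr\|_{Q^{-1}}^2\le\frac1{4n}\|r\|^2,\qquad\|Gr\|_{H_1}^2\le\frac12\|r\|^2. \tag{4.6}
$$

**Proof:**
The diagonal blocks of $Q$ and $Q^{-1}$ have trace $\tau/n\ge1$. Hence,

$$
\|Br\|_{Q^{-1}}^2=\tfrac14\langle(Q^{-1}+2I+Q)U_0r,U_0r\rangle\le\tfrac\tau n\|r\|^2 .
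$$

Each iteration (4.5) multiplies the residual by $I-H_1P^{-1}$. By (4.4), this operator has norm at most $\frac12$ in the metric $P^{-1}$. Using (4.4) again, we get

$$
\|Dr\|_{Q^{-1}}^2\le n\mu\,4^{-J}\|Br\|_{P^{-1}}^2\le4^{-J}\tau\|r\|^2\le\frac1{4n}\|r\|^2 .
$$

Finally,

$$
\|Gr\|_{H_1}^2=\|(B-D)r\|_{H_1^{-1}}^2\le\frac2\mu\Big(\frac\tau n+\frac1{4n}\Big)\|r\|^2\le\frac12\|r\|^2 .\qquad\square
$$

We can now state the Random Stride Method.

> **Method $RSM(x_0,K)$**
>
> 1) Draw $s$ uniformly among the residues coprime to $n$. Compute the loads (4.2) and the filter (4.5).
>
> 2) For $k=0,\dots,K-1$, set $\;r_k=r_{i_k}(x_k,1)\;$ and $\;x_{k+1}=x_k-S^{ks}Gr_k$, where $i_k=ks\bmod n$.
>
> 3) Output $\bar x_K=\frac1K\sum_{k=0}^{K-1}x_k$.

**Theorem 3.** *Let $Q\succ0$ be block circulant. For any $K\ge1$,*

$$
\mathbb E\|\bar x_K-x^*\|_Q^2\le\frac{(10+3\Lambda)\,\tau}K\,\|x_0-x^*\|_Q^2. \tag{4.7}
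$$

**Proof:**
Fix $s$. Denote $e_k=x_k-x^*$ and $i=i_k$. By (4.1),

$$
\|e_k\|_{H_{k+1}}^2=\|e_k\|_{H_k}^2+\langle e_k^{(i)},(Qe_k)^{(i)}\rangle-\tfrac1n\|e_k\|_Q^2. \tag{4.8}
$$

Since $H_{k+1}=S^{ks}H_1S^{-ks}$, we have

$$
H_{k+1}S^{ks}G=\tfrac12(I+Q)U_i-S^{ks}D .
$$

Therefore,

$$
\begin{aligned}
\|e_{k+1}\|_{H_{k+1}}^2
&=\|e_k\|_{H_{k+1}}^2-\langle r_k,\;e_k^{(i)}+(Qe_k)^{(i)}\rangle+2\langle e_k,S^{ks}Dr_k\rangle+\|Gr_k\|_{H_1}^2\\
&\overset{(2.2),\,(4.8)}{\le}\|e_k\|_{H_k}^2-\tfrac1n\|e_k\|_Q^2-\|r_k\|^2+2\langle e_k,S^{ks}Dr_k\rangle+\|Gr_k\|_{H_1}^2 .
\end{aligned}
$$

The shift preserves the norm $\|\cdot\|_{Q^{-1}}$, so

$$
2\langle e_k,S^{ks}Dr_k\rangle\le\tfrac1{2n}\|e_k\|_Q^2+2n\|Dr_k\|_{Q^{-1}}^2 .
$$

In view of (4.6), the terms containing $r_k$ have a nonpositive sum. Thus,

$$
\|e_{k+1}\|_{H_{k+1}}^2\le\|e_k\|_{H_k}^2-\tfrac1{2n}\|e_k\|_Q^2 .
$$

Summing these inequalities and using convexity of the squared norm, we obtain

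$$
\|\bar x_K-x^*\|_Q^2\le\frac{2n}K\|e_0\|_{H_0}^2\overset{(4.4)}{\le}\frac{2n}K\sum_\omega(\mu+3\ell_\omega)\,\xi_\omega^2(e_0).
$$

The vector $e_0$ does not depend on $s$. Taking the expectation and applying Lemma 3, we get (4.7). □

## 5 Implementation details and comparison

### 5.1 Steps of the general method

Let all blocks be scalar. For a dense matrix, a step of TCM costs $O(n)$ operations, as does a step of ACDM. In addition, TCM needs one inversion of $Q$. This inverse can be reused for any linear terms, constraints and penalties.

Sparse factorizations make the steps cheaper. Let $Q=A^TA$ and $Q^{-1}=C^TC$, where $A$ and $C$ have columns $A_i$ and $C_i$. Write $x_k=x_0-p-Q^{-1}d$. Each step changes one entry of $p$ and one entry of $d$. If we store $p$, $d$, $Ap$ and $Cd$, then

$$
x_k^{(i)}=x_0^{(i)}-p^{(i)}-\langle C_i,Cd\rangle,\qquad(Qx_k)^{(i)}=(Qx_0)^{(i)}-\langle A_i,Ap\rangle-d^{(i)} .
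$$

So, apart from drawing $i$, the cost of a step is proportional to the number of nonzero entries in $A_i$ and $C_i$.

### 5.2 Fast sweeps

We count operations in exact real arithmetic, with elementary functions available. A Fourier transform of any length $n$ costs $O(n\ln n)$ operations. Asymptotic estimates are stated for $n\ge3$ and $\epsilon\le\frac12$.

**Theorem 4.** *Let $Q\succ0$ be block circulant, with fixed block size $c$, and let it be given by its first block column. For any proper closed convex $\psi_i$, a point satisfying (1.2) can be computed with*

$$
O\Big(\tau\,\ln^3n\,\ln\ln n\,\ln\frac1\epsilon\Big)\ \text{ arithmetic operations and }\ O\Big(\tau\,\ln n\,\ln\ln n\,\ln\frac1\epsilon\Big)\ \text{ proximal calls},
$$

*where $\tau=(\operatorname{tr}Q\cdot\operatorname{tr}Q^{-1})^{1/2}$. The required memory is $O(n)$.*

**Proof:**
Let $K$ be the least multiple of $n$ with $K\ge2(10+3\Lambda)\tau$. By Theorem 3, one run of RSM halves the expected squared error. We make $\lceil\log_2\frac1\epsilon\rceil$ runs with independent strides, each starting from the previous output. Since $K=O(\Lambda\tau)$, it suffices to show that one run costs $O(K\ln^2n)$ operations.

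The matrices $\hat Q(\omega)$, the value $\tau$, the admissible strides and the convolution (4.2) are computed in $O(n\ln n)$ operations. Each iteration (4.5) consists of a fixed number of multiplications by block-circulant and diagonal matrices. So, the filter costs $O(n\ln n\ln\tau)$ operations. This is $O(K\ln^2n)$, since $n\ln\tau\le n\ln n+\tau$.

Divide the run into sweeps of $n$ steps. Consider a sweep that starts at a point $x$, and number its steps $j=0,\dots,n-1$. Step $j$ needs only the two blocks

$$
\begin{aligned}
x_j^{(js)}&=x^{(js)}-\sum_{t<j}G^{((j-t)s)}r_t,\\
(Qx_j)^{(js)}&=(Qx)^{(js)}-\sum_{t<j}(QG)^{((j-t)s)}r_t,
\end{aligned}
$$

where $G^{(i)}=U_i^TG$. These sums are convolutions in time, with known kernels. Their inputs $r_t$ arrive one at a time, so we evaluate them by the recursion of [3, 6].

To process an interval of times, assume that the contributions of all earlier inputs have already been added to its sums. Process the left half recursively. Then add the contributions of its inputs to the right half by FFT, and process the right half. An interval of length one requires one proximal call. The cost for length $l$ satisfies $W(l)\le W(\lceil l/2\rceil)+W(\lfloor l/2\rfloor)+O(l\ln l)$. Hence, $W(n)=O(n\ln^2n)$, with memory $O(n)$.

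At the end of the sweep, we compute

$$
x_n=x-\sum_{t=0}^{n-1}S^{ts}Gr_t,\qquad\sum_{j=0}^{n-1}x_j=nx-\sum_{t=0}^{n-1}(n-1-t)\,S^{ts}Gr_t
$$

and $Qx_n$ by cyclic convolutions. A run contains $K/n$ sweeps, which gives the required bound. □

The matrix need not be sparse, and its symbol need not be smooth. By the Chinese remainder theorem, Theorem 4 also applies to convolutions on periodic grids of any dimension with pairwise coprime sides. Arbitrary subsets of the grid are handled by taking $\psi_i$ to be the indicator of $\{0\}$ outside the subset. In this case, $\tau$ is that of the full circulant matrix.

### 5.3 Comparison

Let $Q$ be circulant with $c=1$. Denote by $\lambda_{\rm a}$ and $\lambda_{\rm h}$ the arithmetic and harmonic means of its eigenvalues, so that

$$
\lambda_{\min}\le\lambda_{\rm h}\le\lambda_{\rm a}\le\lambda_{\max}.
$$

The table compares the standard upper bounds for the fast gradient method (FGM) [16], the direct implementation of ACDM, and RSM. Logarithmic factors are omitted. Douglas–Rachford splitting has the same bound as FGM [4].

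| | FGM | ACDM | ACDM on the dual | RSM |
|---|---|---|---|---|
| Number of steps | $\sqrt{\lambda_{\max}/\lambda_{\min}}$ | $n\sqrt{\lambda_{\rm a}/\lambda_{\min}}$ | $n\sqrt{\lambda_{\max}/\lambda_{\rm h}}$ | $n\sqrt{\lambda_{\rm a}/\lambda_{\rm h}}$ |
| Cost of a step | $n$ | $n$ | $n$ | $1$ |
| Total for (1.5) | $n^2$ | $n^{5/2}$ | $n^{5/2}$ | $n$ |

Up to logarithms, the total bound for RSM is never worse than the other three. The gain in the number of steps is independent of the gain in their cost, so it would remain under any faster implementation of ACDM.

Some questions remain open. Theorem 2 uses blocks of high dimension and counts only proximal calls. It is not a lower bound for scalar blocks or for arithmetic cost. We have not extended Theorem 4 to general Toeplitz matrices or to periodic grids whose sides have common factors. Finally, all comparisons above concern worst-case estimates, and we report no numerical experiments.
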